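# Thermal echoes in intracellular signaling: the far-field capacity of an unpowered sender

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bryant and Machta computed the work per bit, $\mathcal C(\omega)$, needed to drive a signal through a thermally fluctuating medium. We ask how much can be sent with no work at all. We keep their linear model of electrical and 3D diffusive signaling in its small-sensor limit, and their receiver, which is not charged for measuring. The sender may be any causal machine allowed by the second law, including nonlinear ones with memory and local feedback. We prove that, as the sensors become small compared to their separation, the best rate at zero dissipation is asymptotic to

$$R_0=\frac{1}{4\pi\log 2}\int_{-\infty}^{\infty}d\omega\left(\frac{k_BT\log 2}{\mathcal C(\omega)}\right)^2\quad\text{bits per second.}$$

An ideal passive gate attains this rate. In the same limit, and uniformly in the power budget, the best rate is $R_0$ plus the rate of the best conventional drive. The converse rests on a sharp entropy inequality for arbitrarily dependent random vectors.

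## 1. Background

Cells spend free energy to move information, although communication has no universal thermodynamic price [1]. Useful bounds therefore depend on the physics of the channel. Some relate power to speed and precision [2], and others apply to symbols stored in steady states [3]. Bryant and Machta [4] derived the cost of crossing a distance $r$ in the media available to a cell. For electrical and 3D diffusive signals it is of order $k_BT\,r^2/\sigma_I\sigma_O$ per bit at low frequency, where $\sigma_I$ and $\sigma_O$ are the sizes of the sender and receiver.

Their sender injects a current chosen in advance. An ion channel or an enzyme also responds to the fluctuations around it, and those fluctuations are correlated with the ones at the receiver.

Such correlations can carry a message. Kish [5] proposed switching an impedance in thermal equilibrium and reading its state from the autocorrelation of the noise. A related radio link has been built, using a receiver that is effectively colder than the sender [6]. It is also known that entropy production does not in general bound the mutual information rate between trajectories [7]. To our knowledge, the largest rate available to an unpowered sender has not been determined. Nor has it been known whether a more elaborate machine can beat a switch.

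## 2. Overview of Work

We answer both questions for the electrical and 3D diffusive channels of [4], to leading order in $\sigma_I\sigma_O/r^2$.

Section 3 extends the model of [4] to senders that can listen to the medium. Section 4 computes the rate of a passive gate, which is Kish's scheme placed in a cell. Section 5 states the main result: at leading order, no sender does better than sharing its time between this gate and an ordinary drive. The cost function of [4] thus determines both the price of a driven bit and the number of bits per second that need no drive.

## 3. Rate and dissipation for a general sender

### 3.1 The channel

Let $I$ be the injected current. Let $V_I$ and $V_O$ be the electrical or chemical potential averaged over the sender and the receiver. The output of [4] is proportional to $V_O$. We take as our model the small-sensor limit of [4], in which their correction factors $U_D$ and $U_N$ equal one:

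$$V_I=\rho_I I+N_I,\qquad V_O=\zeta*I+N_O. \tag{1}$$

The transfer kernel $\zeta$ is causal. By the fluctuation dissipation theorem and reciprocity, the Gaussian noises have spectra $2k_BT\rho_I$ and $2k_BT\rho_O$, with constant resistances $\rho_I,\rho_O$, and cross-spectrum $2k_BT\,\mathrm{Re}\,\hat\zeta$. The cross-spectrum plays no role when the current is prescribed, but it is essential here.

Define

$$X=\frac{V_I-\rho_I I}{\sqrt{2k_BT\rho_I}},\quad Y=\frac{V_I+\rho_I I}{\sqrt{2k_BT\rho_I}},\quad O=\frac{V_O}{\sqrt{2k_BT\rho_O}},\quad \kappa=\frac{\zeta}{2\sqrt{\rho_I\rho_O}}.$$

The incoming wave $X$ is unit white noise whatever the sender does. The outgoing wave $Y$ is the sender's choice. The cost per bit of [4] becomes

$$\mathcal C(\omega)=\frac{k_BT\log2}{|\hat\kappa(\omega)|^2}. \tag{2}$$

Write $\kappa=\sqrt\eta\,p$ with $\max|\hat p|=1$. When time is measured in units of the transit time, $p$ is a fixed function and $\eta$ is of order $\sigma_I\sigma_O/r^2$ (Table I). We always assume $\eta<1/4$.

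Let $K$ be convolution with $\kappa$, and let $K^*$ be its adjoint. The normalized receiver noise has cross-spectrum $2\,\mathrm{Re}\,\hat\kappa$ with $X$. It therefore equals $(K+K^*)X+N$, where $N$ is Gaussian, is independent of $X$, and has spectrum $1-4(\mathrm{Re}\,\hat\kappa)^2$. Adding the response $K(Y-X)$ gives

$$O=KY+K^*X+N. \tag{3}$$

Unless stated otherwise, information is in nats and work is in units of $k_BT$.

### 3.2 The sender

The sender holds a message $M$ and operates during $[0,\mathcal T]$. Before then it is idle, so $Y=X$. It may produce $Y$ from $M$, the past of $X$, and private randomness in any way.

Formally, there is a filtration $\mathcal F_t$ containing $M$ to which $X$ and $Y$ are adapted. The future of $X$ is independent of $\mathcal F_t$, and $N$ is independent of $\mathcal F_\infty$.

We charge the sender

$$W=\mathbb E_M\,\mathrm{KL}\big(\text{law of }Y\text{ on }(-\infty,\mathcal T]\text{ given }M\ \big\|\ \text{white noise}\big). \tag{4}$$

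This is the form in which we impose the second law. To motivate it, represent $\rho_I$ as a transmission line [8]. A machine, its bath and the line start in equilibrium. The dissipated work then equals the relative entropy of their final state from equilibrium, as in [9]. The outgoing wave is part of that state, so the dissipation is at least $W$.

For a prescribed drive $Y=X+j$, Eq. (4) gives $W=\frac12\mathbb E\int j^2dt$. This is exactly the Joule heat charged in [4].

As in [4], we measure communication by mutual information. The best rate at power $P$ is

$$R(P)=\limsup_{\mathcal T\to\infty}\frac1{\mathcal T}\sup_{W\le P\mathcal T}\mathrm{MI}(M;O_{[0,\mathcal T]}). \tag{5}$$

The best prescribed drive achieves the water-filling rate $F(\eta P)$ [10], where

$$F(x)=\sup\left\{\int\frac{d\omega}{4\pi}\log\big(1+|\hat p|^2S\big)\ :\ S\ge0,\ \int\frac{d\omega}{4\pi}S\le x\right\}. \tag{6}$$

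The function $F$ is concave and increasing, with $F(x)\le x$. Concentrating $S$ near a maximum of $|\hat p|$ shows that $F(x)/x\to1$ as $x\to0$. This is the weak-signal regime of [4].

## 4. Application to a Passive Gate

### 4.1 Dynamics and dissipation

Connect the sender's site through a conductance $g(t)$ to a reservoir at the equilibrium potential. This describes an ion channel at its reversal potential, or an enzyme for a reaction at equilibrium. Including the gate's own noise, $I=-gV_I+\sqrt{2k_BTg}\,X'$, where $X'$ is an independent white noise. Hence

$$Y=\xi X+\sqrt{1-\xi^2}\,X',\qquad \xi=1-2f,\qquad f=\frac{g\rho_I}{1+g\rho_I}.$$

A closed gate has $\xi=1$. An ideal open gate has $f=1$ and $\xi=-1$.

For every schedule $g(t)$ the wave $Y$ is white noise, so $W=0$. The physical work also vanishes, because $g$ changes a rate and does not enter the energy.

### 4.2 Calculating the echo

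Given the schedule, $O$ is a centered Gaussian process. By Eq. (3) its covariance operator is

$$KK^*+K^*K+K\xi K+K^*\xi K^*+1-(K+K^*)^2=1+K(\xi-1)K+K^*(\xi-1)K^*.$$

For $u<t$ this reads

$$\langle O(t)O(u)\rangle=\int_u^t\kappa(t-v)\,[\xi(v)-1]\,\kappa(v-u)\,dv. \tag{7}$$

A fluctuation seen by the receiver at time $u$ spreads to the gate at time $v$ and returns at time $t$. The gate changes the strength of this echo. Only its state between $u$ and $t$ matters.

### 4.3 Calculating the rate

Divide time into slots of length $\tau$ and draw independent fair signs $\beta_i$. In slot $i$, close the gate if $\beta_i=1$ and open it to the value $f$ otherwise.

By Eq. (7), the covariance within slot $i$ is $1+(\beta_i-1)E$, regardless of the other signs. Here $E$ has kernel $f\,(\kappa*\kappa)(|t-u|)$ and norm at most $2\eta$. Its eigenvalues $\gamma_n$ satisfy

$$\Sigma:=\sum_n\gamma_n^2=2f^2\int_0^\tau(\tau-t)\,(\kappa*\kappa)(t)^2\,dt.$$

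Let $O_n$ be the coordinates of the slot's record in the eigenbasis of $E$, and set $Q_i=\sum_n\gamma_n(O_n^2-1+\gamma_n)$. Given $\beta_i$, this statistic has mean $\beta_i\Sigma$ and variance at most $2\Sigma(1+4\eta)^2$. The Pinsker and Cauchy–Schwarz inequalities give

$$\mathrm{MI}(\beta_i;Q_i)\ge\tfrac12\,\mathbb E\big[\mathbb E[\beta_i|Q_i]^2\big]\ge\frac{(\mathbb E\beta_iQ_i)^2}{2\,\mathbb EQ_i^2}\ge\frac{\Sigma}{2\Sigma+4(1+4\eta)^2}. \tag{8}$$

Since the signs are independent, the total information is at least the sum of these terms. The resulting rate is positive for every $\eta$ once $\tau$ is large enough that $\Sigma>0$.

Now define

$$R_0=\tfrac12\|\kappa*\kappa\|_2^2=\int\frac{d\omega}{4\pi}|\hat\kappa|^4=\tfrac12\eta^2\|p*p\|_2^2. \tag{9}$$

Take $\tau=1/\eta$ and let $\eta\to0$. Then $\Sigma=(1-o(1))\,4f^2\tau R_0$, which tends to zero. By Eq. (8), the gate achieves the rate

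$$(1-o(1))\,f^2R_0. \tag{10}$$

Messages can be decoded reliably at this rate. By Eq. (7), we may extend the signs to a two-sided sequence without changing the law of the record. The pairs $(\beta_i,Q_i)$ are then a stationary function of independent signs and of Gaussian noises with spectral densities, so they are ergodic.

Draw codewords of $k$ signs at random, and score each by the sum of its single-slot information densities. The true codeword scores above $k[\mathrm{MI}(\beta_1;Q_1)-\varepsilon]$ with probability tending to one. By Markov's inequality, any other codeword does so with probability at most $e^{-k[\mathrm{MI}(\beta_1;Q_1)-\varepsilon]}$. A union bound completes the argument.

## 5. Results

**Theorem.** *Let $p\in L^1\cap L^2$ be a fixed real function that vanishes for $t<0$ and has $\max|\hat p|=1$. Consider the channel (3) with $\kappa=\sqrt\eta\,p$ and the senders of Sec. 3.2.*

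*(a) As $\eta\to0$, uniformly over all $P\ge0$,*

$$R(P)=(1+o(1))\,\big[R_0+F(\eta P)\big]. \tag{11}$$

*This rate is attained by dividing time between an ideal gate and a prescribed drive. In particular, $R(0)=(1+o(1))R_0$.*

*(b) For every $0<\eta<1/4$,*

$$0<R(0)\le\frac{4R_0}{(1-4\eta)^2}.$$

By Eq. (2), $R_0$ is the quantity in the abstract. Table I evaluates it. The kernels are the inverse Fourier transforms of the transmission functions in [4], which are $\int_0^\infty uJ_0(u)\,du/(u+i\omega)$ and $e^{-\sqrt{i\omega}}$.

| System | $\eta$ | Transit time | $p(t)$ | $R_0$ (bits/s) |
|---|---|---|---|---|
| Electrical | $\dfrac{\sigma_I\sigma_O}{\pi r^2}$ | $\dfrac{cr}{\alpha}$ | $\dfrac{t}{(1+t^2)^{3/2}}$ | $\dfrac{\Vert p*p\Vert_2^2}{2\pi^2\log2}\,\dfrac{\alpha\,\sigma_I^2\sigma_O^2}{c\,r^5}$ |
| Diffusion 3D | $\dfrac{\pi\sigma_I\sigma_O}{4r^2}$ | $\dfrac{r^2}{D}$ | $\dfrac{e^{-1/4t}}{\sqrt{4\pi t^3}}$ | $\dfrac{\pi}{128\log2}\,\dfrac{D\,\sigma_I^2\sigma_O^2}{r^6}$ |

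**Table I.** Far-field capacity at zero dissipation. Here $\alpha$ is the bulk conductivity, $c$ the membrane capacitance per area, and $D$ the diffusion constant. For diffusion, $\|p*p\|_2^2=1/4\pi$. For the electrical kernel, numerical quadrature gives about $0.084$.

Since $F(x)\sim x$, the least power that sustains a rate $R$ comparable to $R_0$ is

$$P_{\min}=\mathcal C(0)\,\big[\max(R-R_0,\,0)+o(R_0)\big],$$

with rates in bits per second. The first $R_0$ bits per second cost the sender nothing, and each further bit has the price found in [4]. At rates far above $R_0$, the theorem extends the bound of [4] from prescribed currents to all senders with local feedback.

For an estimate, take the parameters of [4]: $\sigma_I=\sigma_O=5$ nm, $\alpha/c=10^8\ \mu$m/s and $D=50\ \mu\mathrm m^2$/s. At $r=50$ nm, $R_0$ is about $10^3$ bits/s electrically and $0.07$ bits/s by diffusion. At $r=1\ \mu$m these fall to $4\times10^{-4}$ and $10^{-9}$ bits/s.

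These values assume an ideal gate. Here $1/\rho_I\approx35$ nS, so a 100 pS ion channel has $f^2\approx10^{-5}$ in Eq. (10).

## 6. Outlook

The bits counted by $R_0$ are free for the sender only. As in [4], we do not charge for the receiver's measurement or for storing and processing codewords. Detecting an echo requires a precise record of the noise, and a real receiver would pay for that record. Finding the best division of power between the two ends remains open.

There is no conflict with bounds for symbols stored in steady states [3]. The gate never changes the instantaneous distribution of the medium, and its message lies entirely in time correlations.

The theorem assumes a linear medium and self-impedances that do not depend on frequency. It therefore does not cover the 2D diffusive and acoustic channels of [4], or drives strong enough to leave linear response. The 2D case deserves attention: its coupling decays only logarithmically, so echoes may matter there over much longer distances.

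## 7. Methods

### 7.1 Why no machine beats the gate

The receiver has a noisy view of the wave entering the sender, $K^*X$, and of the wave leaving it, $KY$. At zero dissipation both waves are white for every message. The message can only be written in the way they are coupled.

A general machine could sample the slow fluctuations, which the receiver knows best, and encode them nonlinearly across the whole outgoing band. The strong data processing inequality leaves room for such a gain. It yields $\max|\hat\kappa|^2\int|\hat\kappa|^2$ in place of $\int|\hat\kappa|^4$, which is four times too large for diffusion.

Lemma 1 rules out the gain. It applies because reciprocity gives the two views the same spectrum. Its proof adapts the estimation-theoretic approach to entropy power inequalities of Verdú and Guo [11]. Related inequalities for dependent vectors [12] bound the largest entropy over a set of couplings, whereas we need a lower bound valid for every coupling.

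A further step is needed because the receiver sees only the sum of the two views. Causality implies that, at leading order, only the prediction of the outgoing view depends on the message.

### 7.2 Quoted results

We use four standard facts.

**(F1)** [13, 14] Let the coordinates of a square-integrable random vector be observed in independent unit Gaussian noises, with signal-to-noise ratios $s_n$. The mutual information is continuous in the $s_n$ and continuously differentiable in those that are positive. Its derivative in $s_n$ is half the minimum mean square error of coordinate $n$, given all the observations.

**(F2)** [15] Let a signal $S$ of finite mean energy be observed in independent white noise of level $\nu$. The mutual information is $\frac1{2\nu}\mathbb E\int(S-\hat S)^2dt$, where $\hat S$ is the causal conditional mean.

**(F3)** [16] For two signal laws in the setting of (F2), the relative entropy between the output laws is $\frac1{2\nu}\mathbb E\int(\hat S-\hat S')^2dt$. Here $\hat S$ and $\hat S'$ are the two causal estimators, and the expectation uses the first law. This follows from Girsanov's theorem. For a vector signal one sums over components.

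**(F4)** [10] Let $\mu_n$ be the eigenvalues of the convolution operator with symbol $|\hat p|^2$, restricted to $[0,\mathcal T]$. Then

$$\frac1{\mathcal T}\sup\Big\{\sum_n\tfrac12\log(1+2\mu_nw_n)\ :\ w_n\ge0,\ \sum_nw_n\le x\mathcal T\Big\}\longrightarrow F(x).$$

## Appendix A: Guide to the appendices

Appendix B proves the theorem, using three lemmas proved in Appendix C. We use the following conventions.

- Processes containing white noise are understood through their time integrals.
- For a random process, $\|s\|^2=\mathbb E\int_0^{\mathcal T}s(t)^2dt$.
- Constants in $\mathcal O(\cdot)$ depend only on $p$, and these estimates hold for all sufficiently small $\eta$.
- Differential entropy $h$ is shifted by $-\frac12\log2\pi e$ per coordinate, so a standard Gaussian has $h=0$.

## Appendix B: Proof of the theorem

### B.1 Setup

Fix a sender with $W\le P\mathcal T$, and put $a=K^*X$ and $b=KY$.

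The spectrum of $N$ is at least $\nu=1-4\eta$. Hence $N$ is a white noise of level $\nu$ plus an independent remainder. Discarding the remainder can only increase the information.

For $0<\delta<1$, split the white part into two independent pieces, of levels $\nu_1=(1-\delta)\nu$ and $\nu_2=\delta\nu$. On $[0,\mathcal T]$ define

$$A=a+\sqrt{\nu_1}Z_1,\qquad B=b+\sqrt{\nu_2}Z_2,\qquad \tilde O=A+B.$$

Then

$$\mathrm{MI}(M;O)\le\mathrm{MI}(M;\tilde O)\le\mathrm{MI}(M;A,B). \tag{B1}$$

For white inputs, $a$ and $b$ have the same covariance kernel, namely the autocorrelation $\Gamma(t-u)$ of $\kappa$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be its positive eigenvalues on $[0,\mathcal T]$, with eigenfunctions $\psi_n$. Any remaining directions carry only noise. The operator norm, trace and Hilbert–Schmidt norm give

$$\lambda_n\le\eta,\qquad\sum_n\lambda_n=\mathcal T\eta\|p\|_2^2,\qquad\sum_n\lambda_n^2\le\mathcal T\|\Gamma\|_2^2=2\mathcal TR_0. \tag{B2}$$

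Set $X_n=\lambda_n^{-1/2}\int\psi_na\,dt$ and $Y_n=\lambda_n^{-1/2}\int\psi_nb\,dt$. Given $M$, the $X_n$ are independent standard Gaussians. The same would be true of the $Y_n$ if $Y$ were white.

For each message, define $v_n$ and $w_n$ from the $Y_n$ as in Lemma 2. Data processing in Eq. (4) gives

$$\mathbb E_M\sum_nw_n\le P\mathcal T.$$

Since $\|b\|^2=\mathbb E_M\sum_n\lambda_nv_n$, Eq. (C2) with $\varepsilon=1$ gives

$$\|a\|^2+\|b\|^2\le3\mathcal T\eta\|p\|_2^2+4\eta P\mathcal T. \tag{B3}$$

### B.2 The two separate records

Let $\mathbb Q$ be the law that $(A,B)$ would have if $X$ and $Y$ were independent white noises. Define

$$J=\mathbb E_M\,\mathrm{KL}\big(\text{law of }(A,B)\text{ given }M\ \big\|\ \mathbb Q\big).$$

For each message, apply Lemma 2 to the first $m$ modes, with $s_n=\lambda_n/\nu_1$ and $s_n'=\lambda_n/\nu_2$. These sequences are proportional, as the lemma requires. The relative entropies increase to that of the full record as $m\to\infty$. Therefore

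$$J\le\mathbb E_M\sum_n\left[\frac{\lambda_n^2\max(1,v_n)}{2\nu_1\nu_2}+\frac{\lambda_nw_n}{\nu_2}\right]. \tag{B4}$$

If $P=0$, then $w_n=0$ and $v_n=1$. Taking $\delta=1/2$ gives

$$\mathrm{MI}(M;A,B)\le J\le4\mathcal TR_0/\nu^2.$$

Together with Eq. (8), this proves part (b).

For general $P$, take $\delta=\eta^{1/4}$ and insert Eq. (C2) with $\varepsilon=\eta^{1/2}$ into Eq. (B4). By Eq. (B2),

$$\nu_2J\le\frac{1+\varepsilon}{\nu_1}\mathcal TR_0+\left(1+\frac{(1+\varepsilon)\eta}{\varepsilon\nu_1}\right)\eta P\mathcal T\le\big(1+\mathcal O(\eta^{1/4})\big)(R_0+\eta P)\,\mathcal T. \tag{B5}$$

### B.3 The receiver's record

Keep $\delta=\eta^{1/4}$. For a process $s$, write $(\Pi s)(t)=\mathbb E[s(t)\,|\,M,\tilde O_{[0,t]}]$. The map $\Pi$ is a contraction for $\|\cdot\|$.

With $S=a+b$, we have $\mathrm{MI}(M;\tilde O)=\mathrm{MI}(S;\tilde O)-\mathrm{MI}(S;\tilde O\,|\,M)$. Apply (F2) to both terms. By orthogonality of conditional expectations,

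$$\mathrm{MI}(M;\tilde O)=\frac1{2\nu}\big\|\Pi S-\mathbb E[S(t)\,|\,\tilde O_{[0,t]}]\big\|^2\le\frac1{2\nu}\|\Pi a+\Pi b-q\|^2 \tag{B6}$$

for every process $q$ adapted to $\tilde O$ alone. We now build a suitable $q$ from two linear filters. Let $\bar\Gamma$ be the autocorrelation of $|\kappa|$, so that $\|\bar\Gamma\|_1=\eta\|p\|_1^2$.

**The outgoing wave.** Under $\mathbb Q$, the causal estimator of $b$ is a linear filter $LB$. Lemma 3 and Young's inequality show that $L$ has norm $\mathcal O(\eta/\nu_2)=\mathcal O(\eta^{3/4})$ on $L^2[0,\mathcal T]$.

Let $\hat b(t)=\mathbb E[b(t)\,|\,M,A_{[0,t]},B_{[0,t]}]$. Keeping only the $B$ component in (F3) gives

$$\|\hat b-LB\|^2\le2\nu_2J.$$

Next decompose

$$B=\delta\tilde O+[(1-\delta)b-\delta a]+Z^\perp,\qquad Z^\perp=(1-\delta)\sqrt{\nu_2}Z_2-\delta\sqrt{\nu_1}Z_1.$$

Because $(1-\delta)\nu_2=\delta\nu_1$, the noise $Z^\perp$ is uncorrelated with the noise in $\tilde O$. It is therefore independent of $(M,\tilde O)$, and $\Pi LZ^\perp=0$. Since $\Pi b=\Pi\hat b$, it follows that

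$$\|\Pi b-\delta L\tilde O\|\le\sqrt{2\nu_2J}+\mathcal O(\eta^{3/4})\,(\|a\|+\|b\|). \tag{B7}$$

**The incoming wave.** Fix $t$. For $u\le t$, split $a(u)=a_t^-(u)+a_t^+(u)$, where

$$a_t^-(u)=\int_u^t\kappa(v-u)X(v)\,dv,\qquad a_t^+(u)=\int_t^\infty\kappa(v-u)X(v)\,dv.$$

Note that $a(t)=a_t^+(t)$. On $[0,t]$, both $a_t^-$ and $b$ are $\mathcal F_t$-measurable. This is where we use the causality of the sender.

The process $a_t^+$ is Gaussian and independent of $\mathcal F_t$, and its covariance is bounded in absolute value by $\bar\Gamma$. The record $\tilde O-b-a_t^-$ is $a_t^+$ plus white noise of level $\nu$. By Lemma 3,

$$\mathbb E[a(t)\,|\,\mathcal F_t,\tilde O_{[0,t]}]=\int_0^t\varphi_t(u)\,(\tilde O-b-a_t^-)(u)\,du,$$

where $|\varphi_t(u)|\le\Phi(t-u)$ and $\|\Phi\|_1=\mathcal O(\eta)$.

Call the term containing $\tilde O$ on the right $L'\tilde O$. The term containing $b$ has norm at most $\|\Phi\|_1\|b\|$, by Young's inequality. The term containing $a_t^-$ has norm at most $\|\Phi\|_1\|a\|$, by Minkowski's inequality and the bound $\mathbb E\,a_t^-(u)^2\le\|\kappa\|_2^2=\|a\|^2/\mathcal T$. Applying $\Pi$ gives

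$$\|\Pi a-L'\tilde O\|\le\mathcal O(\eta)\,(\|a\|+\|b\|). \tag{B8}$$

**Combining the two.** Take $q=\delta L\tilde O+L'\tilde O$ in Eq. (B6). Since $R_0$ is a positive constant times $\eta^2$, Eq. (B3) gives

$$\eta^{3/4}(\|a\|+\|b\|)=\mathcal O(\eta^{1/4})\sqrt{(R_0+\eta P)\mathcal T}.$$

Equations (B1) and (B5)–(B8) now yield, for all $P\ge0$,

$$R(P)\le\big(1+\mathcal O(\eta^{1/4})\big)(R_0+\eta P). \tag{B9}$$

### B.4 Larger powers

Now take $1-\delta=\eta^{1/4}$, and let bars denote averages over $M$. The noises in different coordinates are independent, and a Gaussian maximizes entropy at fixed second moment. Hence

$$\mathrm{MI}(M;A,B)\le\sum_n\frac{\lambda_n}{2\nu_1}+\sum_n\frac12\log\left(1+\frac{\lambda_n\bar v_n}{\nu_2}\right).$$

Equation (C2) with $\varepsilon=\eta^{-1/4}$ gives $\bar v_n\le1+\eta^{-1/4}+2(1+\eta^{1/4})\bar w_n$. For $x,y\ge0$ and $C\ge1$ we have $\log(1+x+Cy)\le x+C\log(1+y)$. Therefore

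$$\mathrm{MI}(M;A,B)\le\mathcal O(\eta^{3/4})\,\mathcal T+\big(1+\mathcal O(\eta^{1/4})\big)\sum_n\tfrac12\log(1+2\lambda_n\bar w_n).$$

Since $\lambda_n=\eta\mu_n$ and $\sum_n\bar w_n\le P\mathcal T$, (F4) gives

$$R(P)\le\big(1+\mathcal O(\eta^{1/4})\big)F(\eta P)+\mathcal O(\eta^{3/4}). \tag{B10}$$

### B.5 Matching the bounds

Send a message $M_1$ by a prescribed drive of power $P/\vartheta$ during the first fraction $\vartheta$ of the time. Then send an independent message $M_2$ with the ideal gate. The chain rule gives

$$\mathrm{MI}(M_1,M_2;O)\ge\mathrm{MI}(M_1;O_{[0,\vartheta\mathcal T]})+\mathrm{MI}(M_2;O\,|\,M_1).$$

Given $M_1$, the response to the drive is known and can be subtracted. By Eq. (10),

$$R(P)\ge\vartheta F(\eta P/\vartheta)+(1-\vartheta)(1-o(1))R_0, \tag{B11}$$

where the $o(1)$ does not depend on $P$ or $\vartheta$. Put $x=\eta P$.

Suppose $x\le\eta^{1/2}$, and take $\vartheta=\eta^{1/4}$. Then $F(x)$ and $\vartheta F(x/\vartheta)$ both equal $(1-o(1))x$, uniformly in this range. Equations (B9) and (B11) give Eq. (11).

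Suppose $x\ge\eta^{1/2}$, and take $\vartheta=1$. Then $F(x)\ge F(\eta^{1/2})\sim\eta^{1/2}$, so $R_0$ and $\eta^{3/4}$ are uniformly negligible compared to $F(x)$. Equations (B10) and (B11) give Eq. (11). ∎

## Appendix C: Lemmas

### C.1 An entropy inequality for dependent vectors

**Lemma 1.** *Let $X,Y\in\mathbb R^m$ have any joint law for which each vector has finite second moments and finite differential entropy. Let $0<\theta<1$ and $u_1\ge\dots\ge u_m>0$. Put $s_n=\theta u_n$ and $s_n'=(1-\theta)u_n$, and let*

$$A_n=\sqrt{s_n}\,X_n+Z_n,\qquad B_n=\sqrt{s_n'}\,Y_n+Z_n',$$

*where the noises are independent standard Gaussians, independent of $(X,Y)$. Define $e_n=\theta\,h(X_n|X_{<n})+(1-\theta)\,h(Y_n|Y_{<n})$. Then*

$$\mathrm{MI}(X,Y;A,B)\ge\sum_n\left[\frac12\log(1+u_n)+\frac{u_n}{1+u_n}\,e_n\right]. \tag{C1}$$

Equality holds when $Y=X$ is standard Gaussian. Since $\mathrm{MI}(A;B)=\mathrm{MI}(X;A)+\mathrm{MI}(Y;B)-\mathrm{MI}(X,Y;A,B)$, the choice $Y=X$ therefore maximizes $\mathrm{MI}(A;B)$ among all couplings of two standard Gaussian vectors.

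**Proof.** For $0<z\le1$, put $y_n=z(1+u_n)$. Let $H(z)$ be the left side of Eq. (C1) with each $u_n$ replaced by $\max(y_n-1,0)$. The function $H$ is continuous and vanishes for small $z$. We must bound $H(1)$.

Because the $u_n$ are ordered, the indices with $y_n>1$ form an initial segment $\{1,\dots,k\}$. Let $\mathcal E_n^X$ and $\mathcal E_n^Y$ be the minimum mean square errors of $X_n$ and $Y_n$, given all the observations at parameter $z$. Away from finitely many values of $z$, (F1) gives

$$zH'(z)=\frac12\sum_{n\le k}y_n\big[\theta\,\mathcal E_n^X+(1-\theta)\,\mathcal E_n^Y\big].$$

By subadditivity of entropy and the Gaussian maximum entropy bound,

$$\frac12\sum_{n\le k}\log\mathcal E_n^X\ge h(X_{\le k}|A,B)=h(X_{\le k})-\mathrm{MI}(X_{\le k};A,B)\ge h(X_{\le k})-H(z).$$

The same holds for $Y$. Now use $y\mathcal E\ge1+\log y+\log\mathcal E$ in each term of $zH'$. This gives

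$$(zH)'=zH'+H\ge\sum_{n\le k}\left[\frac{1+\log y_n}{2}+e_n\right].$$

The $n$th term is present exactly when $z>1/(1+u_n)$, and it is the derivative of $\frac z2\log y_n+ze_n$. Integrating each term from $1/(1+u_n)$ to $1$ gives Eq. (C1). ∎

### C.2 Relative entropy of two noisy records

**Lemma 2.** *In Lemma 1, let $X$ be standard Gaussian, and let $Y$ have finite relative entropy from the standard Gaussian. Put $v_n=\mathbb EY_n^2$ and $w_n=\frac12(v_n-1)-h(Y_n|Y_{<n})$. Then the $w_n$ are nonnegative and sum to that relative entropy. For every $\varepsilon>0$,*

$$\max(1,v_n)\le(1+\varepsilon)(1+2w_n/\varepsilon). \tag{C2}$$

*If $\mathbb Q$ is the law of $(A,B)$ for independent standard Gaussian inputs, then*

$$\mathrm{KL}\big(\text{law of }(A,B)\,\|\,\mathbb Q\big)\le\sum_n\left[\tfrac12s_ns_n'\max(1,v_n)+s_n'w_n\right]. \tag{C3}$$

**Proof.** Finite relative entropy implies finite second moments and entropy. The value of $\sum_nw_n$ follows from the chain rule.

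Since $h(Y_n|Y_{<n})\le\frac12\log v_n$, we have $2w_n\ge v_n-1-\log v_n\ge0$. Inserting the tangent bound $\log v\le\varepsilon-1+v/(1+\varepsilon)$ gives Eq. (C2).

Evaluating the Gaussian density of $\mathbb Q$ shows that the left side of Eq. (C3) equals

$$\sum_n\left[\frac12\log\big((1+s_n)(1+s_n')\big)+\frac{s_n'(v_n-1)}{2(1+s_n')}\right]-\mathrm{MI}(X,Y;A,B).$$

Apply Lemma 1, in which now $u_ne_n=s_n'\big[\frac12(v_n-1)-w_n\big]$. Dropping the index, each mode contributes at most

$$\frac12\log\left(1+\frac{ss'}{1+u}\right)+\frac{ss'(v-1)}{2(1+s')(1+u)}+\frac{s'w}{1+u}\ \le\ \frac{ss'}{2(1+u)}\cdot\frac{s'+v}{1+s'}+s'w.$$

Finally, $(s'+v)/(1+s')\le\max(1,v)$. ∎

### C.3 Linear filters for weak signals

**Lemma 3.** *Let $s$ be a centered, mean-square continuous Gaussian process on $[0,t]$ with $|\mathbb E\,s(u)s(v)|\le\bar\Gamma(u-v)$, where $\bar\Gamma$ is even, bounded and integrable. Observe $s$ in independent white noise of level $\nu'\ge2\|\bar\Gamma\|_1$. Then the conditional mean of $s(t)$ is the integral of the record against a deterministic kernel $\varphi$, with*

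$$|\varphi(u)|\le\Phi(t-u),\qquad\Phi=\sum_{n\ge1}\frac{\bar\Gamma^{*n}}{\nu'^{\,n}},\qquad\|\Phi\|_1\le\frac{2\|\bar\Gamma\|_1}{\nu'}.$$

**Proof.** Let $G$ be the covariance operator of $s$, and let $G_t(u)=\mathbb E\,s(t)s(u)$. Gaussian regression gives

$$\varphi=(\nu'+G)^{-1}G_t=\sum_{n\ge1}\nu'^{-n}(-G)^{n-1}G_t.$$

The series converges because $\|G\|\le\|\bar\Gamma\|_1\le\nu'/2$. Its $n$th term is bounded pointwise by $\nu'^{-n}\bar\Gamma^{*n}(t-u)$. Summing the $L^1$ norms gives the bound on $\Phi$. ∎
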